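\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\PB}{\overline{\mathcal P}}
\newcommand{\tb}{\bar\theta}
\newcommand{\dd}{\mathrm d}
\newcommand{\sW}{\mathsf W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Classification of Affine Invariant Metrics]{Gradient Flows for Sampling: Classification of Affine Invariant Metrics and of Dimension-Free Mean-Field Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
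\keywords{Sampling, gradient flow, affine invariance, Chentsov's theorem, mean-field dynamics.}

\begin{abstract}
A gradient flow for sampling is specified by an energy and a metric on the space of probability measures. Diffeomorphism invariance singles out the Fisher--Rao metric. Affine invariance was proposed as a practical substitute, and it is satisfied by infinite-dimensional families of metrics. We show that this freedom disappears when the metric must make sense on particle ensembles. In every dimension $d\ge3$, the affine invariant metrics whose Onsager operator is continuous up to singular measures, and leaves minimizers at rest, form an explicit cone of dimension nine. The statement fails for $d\le2$. We identify the members whose flows need no density estimation, and those that have a target-independent local rate; no member has both properties.

We then assume only invariance under rigid motions and let the ambient dimension $N$ grow. A metric that can be evaluated with $o(\sqrt N)$ particles is a member of the same cone plus two Wasserstein terms. Among exact first-order diffusion samplers, with or without gradient structure, the only one that can be approximated on product targets with $o(N)$ particles is Langevin dynamics, up to terms in the mean gradient. Both thresholds are sharp.
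\end{abstract}
\maketitle

\section{Introduction}

\subsection{Context}
We wish to draw samples from a density $\rho_{\rm post}\propto\exp(-\Phi)$ on $\R^d$, using values and gradients of $\Phi$. Chen, Huang, Huang, Reich and Stuart \cite{CHHRS,CHHRS2} organize a large class of algorithms for this task as gradient flows on the space of probability measures. The designer of such an algorithm chooses an energy and a metric.

They settle the first choice: among $f$-divergences, only the Kullback--Leibler (KL) divergence gives flows that do not involve the normalization constant. For the second choice they start from the Fisher--Rao metric, which is diffeomorphism invariant and converges at a target-independent rate, but is hard to simulate. As a relaxation they introduce \emph{affine invariant metrics}, and construct examples containing a free preconditioner or kernel. They leave open how to choose among these, and whether other invariances could help with curved targets \cite[Section 6.1]{CHHRS}.

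This paper determines which choices exist. The affine group is finite-dimensional, so one would not expect it to support a uniqueness theorem. It does, once the metric is required to extend to particle ensembles.

\subsection{Literature Review}

\subsubsection{Uniqueness Theorems}
Chentsov \cite{Chentsov} characterized the Fisher--Rao metric by invariance under Markov embeddings; see \cite{AJLS} for general sample spaces. Bauer, Bruveris and Michor \cite{BBM} showed that diffeomorphism invariance suffices on closed manifolds of dimension at least two. These are the closest precedents for our main result, and we follow Chentsov in passing through finitely supported measures. They use very large families of symmetries and exclude all transport metrics. A metric combining weights and velocities, for probabilistic programs, is characterized in \cite{KNS}. We know of no earlier classification of affine invariant metrics on probability measures.

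\subsubsection{Affine Invariance}
Affine invariant ensemble sampling goes back to \cite{GW}. The Kalman--Wasserstein metric, a covariance-weighted version of the geometry of \cite{JKO}, was introduced in \cite{GHLS,GNR} and studied in \cite{BEHMS}. Affine invariant convergence rates have recently been proved for its gradient flow \cite{TC} and for the Gaussian Fisher--Rao flow \cite{LC}. These works analyze a given metric.

That equivariance under singular linear maps, or with few data points, forces a statistic to be algebraic is known for location and scatter estimators \cite{Obenchain,Tyler}. A similar mechanism characterizes B-series integrators \cite{MMMV}. Lemma~\ref{l:tensor} is a version of this idea.

\subsubsection{Particle Methods in High Dimension}
Stein variational gradient descent \cite{LW} suffers from variance collapse in high dimension \cite{Ba}, and alternative geometries have been designed for that regime \cite{HSX}. Ensemble Kalman iterations remain in the span of the ensemble \cite{ILS}. This subspace property, in a general form, is the starting point of Section~\ref{s:high}. Our results there apply to all equivariant methods at once.

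\subsection{Our Contributions}
We prove the following.
\begin{itemize}
\item For $d\ge3$, the regular affine invariant metrics form an explicit nine-dimensional cone (Theorem~\ref{t:main}). Regularity is defined in Definition~\ref{d:reg}; no locality or functional form is assumed.
\item If, in addition, the KL flow needs no density estimation and keeps independent variables independent, then it is Kalman--Wasserstein Langevin dynamics plus the two drift terms of Gaussian variational inference (Theorem~\ref{t:three}).
\item Within the cone, a single non-affine symmetry forces the Fisher--Rao metric. A target-independent local rate forces a Fisher--Rao component, and hence density estimation (Propositions~\ref{p:free}, \ref{p:rigid} and~\ref{p:rate}).
\item Without assuming affine invariance or continuity, the metrics that can be evaluated with $o(\sqrt N)$ particles in ambient dimension $N$ form an explicit eleven-dimensional cone (Theorem~\ref{t:eleven}).
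\item Without assuming a gradient structure, Langevin dynamics is essentially the only exact sampler attainable with $o(N)$ particles (Theorem~\ref{t:langevin}).
\end{itemize}
These theorems concern metrics and the coefficients of evolution equations. We make no claims about well-posedness of the equations.

\subsection{Organization}
Section~\ref{s:metric} contains the classification, and Section~\ref{s:flow} studies the resulting flows. Section~\ref{s:high} treats high dimension, and Section~\ref{s:concl} concludes. The proofs are in three appendices.

\section{Affine Invariant Metrics}\label{s:metric}

\subsection{Basics of Onsager Forms}
Let $\PB$ be the set of probability measures on $\R^d$ with all moments finite. Convergence in $\PB$ means weak convergence together with convergence of all moments. Let $\PP\subset\PB$ be the dense subset of smooth positive densities. For a given $\rho$, we write $\E$ for expectation under $\rho$, $m$ and $C$ for its mean and covariance, and $\tb=\theta-m$.

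A metric tensor $M(\rho)$ enters a gradient flow only through its inverse. We therefore work with $K_\rho(\psi,\phi)=\langle\phi,M(\rho)^{-1}\psi\rangle$, and write $K_\rho(\psi)=K_\rho(\psi,\psi)$. The gradient flow of an energy $\mathcal E$ is
\begin{equation}\label{e:gf}
\frac{\dd}{\dd t}\E_{\rho_t}[\phi]=-K_{\rho_t}\Bigl(\frac{\delta\mathcal E}{\delta\rho},\phi\Bigr).
\end{equation}
The Fisher--Rao, Wasserstein and Kalman--Wasserstein metrics correspond to
\[
K^{\rm FR}_\rho(\psi)=\Var_\rho\psi,\qquad K^{\rm W}_\rho(\psi)=\E|\nabla\psi|^2,\qquad K^{\rm KW}_\rho(\psi)=\E[\nabla\psi^TC\nabla\psi].
\]

\begin{definition}\label{d:reg}
An \emph{Onsager form} is a family $(K_\rho)_{\rho\in\PP}$ of symmetric positive semidefinite bilinear forms on $C_c^\infty(\R^d)$. It is \emph{affine invariant} if $K_{\varphi\#\rho}(\psi)=K_\rho(\psi\circ\varphi)$ for all invertible affine maps $\varphi$. It is \emph{regular} if, for every $\psi\in C_c^\infty(\R^d)$:
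\begin{itemize}
\item[(R1)] the function $\rho\mapsto K_\rho(\psi)$ extends continuously to $\PB$;
\item[(R2)] $K_\rho(\psi)=0$ whenever $\rho$ minimizes $\E_\rho[\psi]$ over $\PB$.
\end{itemize}
\end{definition}

This notion of affine invariance is the dual formulation of the one in \cite[Section 3.1.3]{CHHRS}. Condition (R2) says that minimizers are stationary. If it fails, then \eqref{e:gf} pushes the energy $\E_\rho[\psi]$ below its minimum, so the flow leaves the set of probability measures.

Condition (R1) allows $\rho$ to be replaced by an empirical measure. This includes ensembles of at most $d$ particles, whose covariance is singular. It is a real restriction, as Corollary~\ref{c:types} shows. Theorem~\ref{t:eleven} will arrive at the same forms without assuming it.

\subsection{Classification}
Let $\theta,\theta'$ be independent with law $\rho$. To a function $\psi$ we associate
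\[
\gamma=\E[\nabla\psi],\qquad G=\nabla\psi-\gamma,\qquad B=\E[\nabla\psi\,\tb^T],\qquad s=\tr B,
\]
\[
F(\theta)=\bigl(\psi-\E\psi,\ \ \nabla\psi\cdot\tb-s,\ \ \gamma\cdot\tb\bigr)^T,\qquad
h_\pm(\theta,\theta')=\tfrac12\bigl(G(\theta)\cdot\tb'\pm G(\theta')\cdot\tb\bigr).
\]
We write $F[\psi]$, $s[\psi]$ and so on when the function needs to be named. For $p=(A,c_+,c_-,c_0)\in\R^9$, where $A$ is a symmetric $3\times3$ matrix, set
\begin{equation}\label{e:Kp}
K^p_\rho(\psi)=\E[F^TAF]+c_+\E[h_+^2]+c_-\E[h_-^2]+c_0s^2 .
\end{equation}
With $b=\frac12(c_++c_-)$ and $c=\frac12(c_+-c_-)$, expanding the squares gives
\begin{equation}\label{e:bc}
c_+\E[h_+^2]+c_-\E[h_-^2]=b\,\E[G^TCG]+c\tr(B^2).
\end{equation}

\begin{theorem}\label{t:main}
Let $d\ge3$. The map $p\mapsto K^p$ is a bijection from the cone
\begin{equation}\label{e:cone}
A\succeq0,\qquad c_+\ge0,\qquad c_-\ge0,\qquad c_0\ge-c_+/d
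\end{equation}
onto the set of regular affine invariant Onsager forms on $\R^d$.
\end{theorem}

The proof is in Appendix~\ref{a:main}. The Fisher--Rao metric has $A_{11}=1$, and the Kalman--Wasserstein metric has $A_{33}=c_+=c_-=1$; the remaining parameters vanish in each case. The next result locates the two constructions of \cite[Sections 3.3.3 and 3.4.3]{CHHRS} in the cone. Define
\begin{equation}\label{e:P}
P^p(\theta,\rho)=bC+A_{22}\,\tb\tb^T .
\end{equation}

\begin{corollary}\label{c:types}
Let $d\ge3$ and let $K=K^p$ be regular and affine invariant.
\begin{enumerate}
\item If $K_\rho(\psi)=\E[\nabla\psi^TP(\theta,\rho)\nabla\psi]$ on $\PP$, with $P$ symmetric and continuous in $\theta$, then $P=P^p$.
\item If $K_\rho(\psi)=\E[\nabla\psi(\theta)^Tk(\theta,\theta',\rho)\nabla\psi(\theta')]$ on $\PP$, with a matrix kernel $k$ that is locally bounded in $(\theta,\theta')$, then $K=A_{33}\gamma^TC\gamma+c_0s^2$.
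\end{enumerate}
\end{corollary}

Thus the preconditioners $C$ and $\tb\tb^T$, listed as examples in \cite[Section 3.2.4]{CHHRS}, generate all regular ones. A regular affine invariant Stein metric can only translate and dilate. In particular, the Stein metric with a Gaussian kernel in the Mahalanobis distance is not regular.

\begin{proposition}\label{p:low}
For $d\in\{1,2\}$, the regular affine invariant Onsager forms span an infinite-dimensional space.
\end{proposition}

From now on we assume $d\ge3$.

\section{Gradient Flow}\label{s:flow}
In this section $p$ lies in the cone \eqref{e:cone}. We use \eqref{e:Kp} also for smooth functions whose derivatives grow polynomially. The proofs are in Appendix~\ref{a:flow}.

\subsection{Flow Equation}
Polarizing \eqref{e:Kp} gives $K^p_\rho(\psi,\phi)=\E[(AF)_1\phi+v_\psi\cdot\nabla\phi]$, where
\[
v_\psi=bCG+cB^T\tb+\bigl(c_0s+(AF)_2\bigr)\tb+\E[(AF)_3\tb]
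\]
and $F,G,B,s$ are those of $\psi$. The gradient flow of the KL divergence is therefore
\begin{equation}\label{e:flow}
\partial_t\rho=\nabla\cdot(\rho\,v_\psi)-\rho\,(AF[\psi])_1,\qquad\psi=\log\rho+\Phi .
\end{equation}
The last term is a birth--death mechanism, as in \cite{LLN}.

\subsection{Mean-Field Dynamics}
The Wasserstein flow is easy to simulate because $\log\rho$ disappears from it after integration by parts. We call $K^p$ \emph{density-free} if, for every $\phi\in C_c^\infty$, the function $\rho\mapsto K^p_\rho(\log\rho,\phi)$ extends continuously from finite Gaussian mixtures to $\PB$.

\begin{proposition}\label{p:free}
The form $K^p$ is density-free if and only if $A_{11}=0$. In that case \eqref{e:flow} is the Fokker--Planck equation of
\begin{equation}\label{e:sde}
\dd\theta_t=\bigl(-v_\Phi(\theta_t)+(A_{22}+c+dc_0)\,\tb_t\bigr)\dd t+\sqrt{2P^p(\theta_t,\rho_t)}\,\dd W_t .
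\end{equation}
\end{proposition}

Fix a nontrivial splitting $\theta=(\theta^{(1)},\theta^{(2)})$. We say that $K^p$ \emph{respects independence} if $K^p_{\rho_1\otimes\rho_2}(\psi,\phi_1\phi_2)=0$ whenever $\psi$ and $\phi_1$ depend only on $\theta^{(1)}$, $\phi_2$ depends only on $\theta^{(2)}$, and $\E\phi_2=0$. This says that a potential acting on the first factor of a product measure moves only that factor.

\begin{theorem}\label{t:three}
A regular affine invariant Onsager form is density-free and respects independence if and only if
\[
K_\rho(\psi)=a\,\gamma^TC\gamma+b\,\E[G^TCG]+c\tr(B^2),\qquad a\ge0,\quad|c|\le b .
\]
The mean-field dynamics of its KL gradient flow is
\begin{equation}\label{e:three}
\begin{split}
\dd\theta_t={}&-bC\nabla\Phi(\theta_t)\,\dd t+\sqrt{2bC}\,\dd W_t\\
&-(a-b)\,C\,\E[\nabla\Phi]\,\dd t+c\bigl(I-\E[\tb\,\nabla\Phi^T]\bigr)\tb_t\,\dd t .
\end{split}
\end{equation}
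\end{theorem}

The first line of \eqref{e:three} is the affine invariant Langevin equation of \cite{GHLS,GNR}. For Gaussian $\rho$ we have $\E[\tb\,\nabla\Phi^T]=C\,\E[\nabla\nabla\Phi]$. The second line then consists of the two terms of the Gaussian approximate Fisher--Rao dynamics \cite[Section 4.2.4]{CHHRS}. Under these requirements, the known algorithms thus supply all possible ingredients.

\subsection{Invariance Beyond the Affine Group}
No regular metric has a symmetry group strictly between the affine group and the diffeomorphism group.

\begin{proposition}\label{p:rigid}
Let $\varphi$ be a diffeomorphism of $\R^d$ that is not affine. Suppose that $K^p_{\varphi\#\rho}(\psi)=K^p_\rho(\psi\circ\varphi)$ for all finitely supported $\rho$ and all $\psi\in C_c^\infty$. Then $K^p=A_{11}K^{\rm FR}$.
\end{proposition}

This applies, for instance, to the shear that straightens the Rosenbrock target.

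\subsection{Large-Time Asymptotic Convergence}
The linearization of \eqref{e:flow} at $\rho_{\rm post}$ has spectral gap
\[
\lambda(\rho_{\rm post})=\inf_\psi\,K^p_{\rho_{\rm post}}(\psi)\big/\Var_{\rho_{\rm post}}\psi .
\]

\begin{proposition}\label{p:rate}
We have
\[
\inf_{\rho_{\rm post}\in\PP}\lambda(\rho_{\rm post})=\max\{\lambda\ge0:A\succeq\lambda e_1e_1^T\}.
\]
In particular, this infimum is zero for every density-free form.
\end{proposition}

\section{Particle Approximation in High Dimension}\label{s:high}
We now assume only that the algorithm has no preferred origin or orthonormal basis. The proofs are in Appendix~\ref{a:high}.

\subsection{Metric}
A particle method sees a function $\psi$ through its values $u_i$ and gradients $g_i$ at particles $x_1,\dots,x_J\in\R^N$.

\begin{definition}
A \emph{particle metric} is a Borel family $x\mapsto Q_x(u,g)$ of positive semidefinite quadratic forms. It is unchanged when a constant is added to $u$, and $Q_{Ox+t}(u,Og)=Q_x(u,g)$ for all orthogonal $O$ and all $t\in\R^N$.

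An Onsager form $K$ on $\R^d$ is \emph{computable with $J_n$ particles} if there are particle metrics $Q^n$, with $J_n$ particles in $\R^{d+n}$, having the following property for all $\rho\in\PP$ and $\psi\in C_c^\infty(\R^d)$. Draw $x_i=(\theta_i,z_i)$ independently from $\rho\otimes\mathcal N(0,I_n)$, and set $u_i=\psi(\theta_i)$ and $g_i=(\nabla\psi(\theta_i),0)$. Then $Q^n_x(u,g)\to K_\rho(\psi)$ in probability as $n\to\infty$.
\end{definition}

Examples of particle metrics are the Stein forms $J^{-2}\sum_{i,j}k(x_i,x_j)\,g_i\cdot g_j$, with any positive definite radial kernel and any invariant bandwidth rule.

\begin{theorem}\label{t:eleven}
Let $J_n\to\infty$.
\begin{enumerate}
\item If $J_n^2/n\to0$, then $K$ is computable with $J_n$ particles if and only if
\begin{equation}\label{e:eleven}
K=K^p+w_1\E|G|^2+w_2|\gamma|^2,\qquad A\succeq0,\quad c_+,c_-,c_0,w_1,w_2\ge0 .
\end{equation}
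\item If $J_n^2/n\to\infty$, then the form $(\E[\nabla\psi^TC\tb])^2$ is computable, and it is not of type \eqref{e:eleven}.
\end{enumerate}
\end{theorem}

The Wasserstein metric is the case $p=0$, $w_1=w_2=1$. Apart from its two constituents, affine invariance and regularity are here \emph{consequences} of working with few particles.

\subsection{Mean-Field Dynamics}
Theorem~\ref{t:eleven} concerns potentials that depend on few variables. We turn to sampling, where every coordinate carries a potential, and we drop the gradient structure.

Let $\mathcal V$ be the class of smooth functions on $\R^d$ whose Hessian lies between two positive multiples of $I$. A \emph{block} is a pair $(\rho,\Phi)$ with $-\log\rho\in\mathcal V$ and $\Phi\in\mathcal V$. A \emph{mean-field model}
\[
\dd\theta_t=f(\theta_t;\rho_t,\Phi)\,\dd t+\sqrt{2D(\theta_t;\rho_t,\Phi)}\,\dd W_t
\]
assigns to each block a drift $f\in L^2(\rho)$ and a positive semidefinite $D\in L^1(\rho)$. It is \emph{exact} if
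\[
\E[f\cdot\nabla\phi+\tr(D\nabla\nabla\phi)]=0\qquad\text{for all }\phi\in C_c^\infty,\text{ whenever }\rho\propto e^{-\Phi}.
\]

\begin{definition}
A \emph{particle sampler} in $\R^N$ gives the drift $\hat f$ and diffusion matrix $\hat D\succeq0$ of the first particle as Borel functions of $(x_i,V(x_i),\nabla V(x_i))_{i\le J}$, where $V$ is the potential. When the positions and gradients $(x,g)$ are replaced by $(Ox+t,Og)$, with $O$ orthogonal, they become $O\hat f$ and $O\hat DO^T$.

A mean-field model is \emph{attainable with $J_n$ particles} if there are particle samplers, with $J_n$ particles in $(\R^d)^n$, having the following property for every finite set of blocks. Choose $(\rho_\nu,\Phi_\nu)_{\nu\le n}$ from that set, let $V(x)=\sum_\nu\Phi_\nu(x^\nu)$, and draw the $x_i$ independently from $\bigotimes_\nu\rho_\nu$. Then, uniformly over the choice,
\begin{equation}\label{e:attain}
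\frac1n\sum_{\nu=1}^n\E\Bigl[\bigl|\hat f^\nu-f(x_1^\nu;\rho_\nu,\Phi_\nu)\bigr|^2+\bigl|\hat D^{\nu\nu}-D(x_1^\nu;\rho_\nu,\Phi_\nu)\bigr|\Bigr]\to0 .
\end{equation}
\end{definition}

Only the average error per block, and only the diagonal blocks of $\hat D$, are constrained. The sampler may depend on its data in an arbitrary nonlinear way.

\begin{theorem}\label{t:langevin}
Let $J_n\to\infty$.
\begin{enumerate}
\item If $J_n/n\to0$, then a mean-field model is exact and attainable if and only if there are constants $\beta,\beta''\ge0$ and $\beta'\in\R$ such that, for every block and almost every $\theta$,
\[
f=-\beta\nabla\Phi(\theta)+\beta'\,\E[\nabla\Phi],\qquad D=\beta I+\beta''\,\E[\nabla\Phi]\,\E[\nabla\Phi]^T .
\]
\item If $J_n/n\to\infty$, then the exact model $f=-C\nabla\Phi$, $D=C$ is attainable.
\end{enumerate}
\end{theorem}

The vector $\E[\nabla\Phi]$ vanishes at equilibrium, so the models in (1) reduce there to Langevin dynamics. The only deterministic ones are translations. This rules out every equivariant kernel or score estimator for Stein and Wasserstein flows, when $J=o(N)$ and the particles move without noise.

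\begin{remark}
Both theorems concern consistency of the coefficients at independent samples. They do not cover methods that use Hessians, past states, or a distinguished coordinate system, as localization does.
\end{remark}

\section{Conclusions}\label{s:concl}

\subsection{Summary}
Affine invariance admits a classification of Chentsov type. Together with regularity it leaves nine parameters, and two further requirements reduce these to the three in \eqref{e:three}. Up to Wasserstein terms, the same forms are the only ones that equivariant methods can evaluate with $o(\sqrt N)$ particles. For sampling product targets, the number of particles must be of order $N$ before any exact model other than Langevin dynamics, with mean-gradient corrections, becomes attainable.

\subsection{Open Technical Problems}
\begin{enumerate}
\item Classify the computable metrics in the range $\sqrt n\ll J_n\ll n$.
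\item Find a counterpart of Theorem~\ref{t:langevin} for whole trajectories.
\item Determine the best choice of $(a,b,c)$ in \eqref{e:three} after time discretization.
\end{enumerate}

\appendix

\section{Proofs for Affine Invariant Metrics}\label{a:main}

\subsection{Preliminaries}
Let $\mathcal C_J\subset\R^{d\times J}$ be the set of matrices with distinct columns.

\begin{lemma}\label{l:tensor}
Let $d\ge3$. Let $a,v,M$ be continuous functions on $\mathcal C_J$ with values in $\R$, $\R^d$ and $\R^{d\times d}$. Suppose that, for all invertible $T$,
\[
a(Tx)=a(x),\qquad v(Tx)=Tv(x),\qquad M(Tx)=TM(x)T^T.
\]
Then $a$ is constant, $v(x)=x\mu$ and $M(x)=x\mathsf Mx^T$, for some fixed $\mu\in\R^J$ and $\mathsf M\in\R^{J\times J}$.
\end{lemma}

\begin{proof}
Approximating $T$ by $T+\epsilon I$, we see that the identities hold for every $T$ with $Tx\in\mathcal C_J$. Let $\Lambda(x;\xi,\eta)$ denote $a(x)$, $\xi\cdot v(x)$ or $\xi^TM(x)\eta$, according to the case. Let $U\subset\R^J$ be the dense open set of vectors with distinct entries.

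If $r\in U$ or $r'\in U$, let $\lambda(r,r')$ be the value of $\Lambda(\,\cdot\,;e_1,e_2)$ at the matrix with rows $r,r',0,\dots,0$. Taking $T$ with rows $\xi,\eta,0,\dots,0$ gives
\begin{equation}\label{e:lam}
\Lambda(x;\xi,\eta)=\lambda(x^T\xi,x^T\eta)\qquad\text{if $x^T\xi\in U$ or $x^T\eta\in U$.}
\end{equation}
Apply this to the matrix $x$ with rows $r_1,r_2,r',0,\dots,0$, where $r'\in U$. This is where $d\ge3$ is used. We obtain
\[
\lambda(t_1r_1+t_2r_2,r')=\Lambda(x;t_1e_1+t_2e_2,e_3).
\]
So $\lambda(\cdot,r')$ is constant on $\R^J$ in the first case, and linear in the other two. In the same way, for $r\in U$, the function $\lambda(r,\cdot)$ is constant in the first two cases and linear in the third.

Now expand $r$ in a basis contained in $U$. It follows that, on $\R^J\times U$, the function $\lambda$ is respectively constant, linear in $r$ alone, or bilinear. For each $x\in\mathcal C_J$ the set of $\eta$ with $x^T\eta\in U$ is dense, so \eqref{e:lam} gives the claim.
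\end{proof}

\begin{lemma}\label{l:avg}
Let $q$ be a quadratic form on $\R^J\times\R^{J\times J}$. There is $p\in\R^9$ with the following property for all $\rho$ and $\psi$. If $\theta_1,\dots,\theta_J$ are independent with law $\rho$, and
\[
u_i=\psi(\theta_i)-\E\psi,\qquad Y_{ik}=\nabla\psi(\theta_i)\cdot\tb_k,
\]
then $\E[q(u,Y)]=K^p_\rho(\psi)$. If $q\succeq0$, one can take $A\succeq0$ and $c_+,c_-,c_0\ge0$.
\end{lemma}

\begin{proof}
It suffices to treat $q=\ell^2$, where $\ell=\sum_i\alpha_iu_i+\sum_{i,k}\beta_{ik}Y_{ik}$. We have $Y_{kk}=s+F_2(\theta_k)$, and $Y_{ik}=F_3(\theta_k)+G(\theta_i)\cdot\tb_k$ for $i\ne k$. Put $\zeta_k=(\alpha_k,\beta_{kk},\sum_{i\ne k}\beta_{ik})^T$. Then
\begin{equation}\label{e:hoef}
\begin{split}
\ell={}&(\tr\beta)\,s+\sum_k\zeta_k\cdot F(\theta_k)\\
&+\sum_{i<k}\bigl[(\beta_{ik}+\beta_{ki})h_+(\theta_i,\theta_k)+(\beta_{ik}-\beta_{ki})h_-(\theta_i,\theta_k)\bigr].
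\end{split}
\end{equation}
This is the Hoeffding decomposition \cite{Hoeffding} of $\ell$. Its terms are orthogonal, because $F$ is centered, $h_\pm$ are centered in each variable, $h_+$ is symmetric and $h_-$ is antisymmetric. Hence $\E\ell^2=K^p_\rho(\psi)$, with
\[
A=\sum_k\zeta_k\zeta_k^T,\qquad c_\pm=\sum_{i<k}(\beta_{ik}\pm\beta_{ki})^2,\qquad c_0=(\tr\beta)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
Every $K^p$ is affine invariant, since it is built from $\psi(\theta)$ and the pairings $\nabla\psi(\theta)\cdot\tb'$. It satisfies (R1), since it is a polynomial in expectations of continuous functions of polynomial growth. It satisfies (R2), since on the support of a minimizer $\psi$ is constant and $\nabla\psi=0$.

Conversely, let $K$ be regular and affine invariant. Its extension to $\PB$ is again an affine invariant family of positive semidefinite quadratic forms.

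\smallskip\noindent\emph{Step 1: only values and gradients matter.}
For $x\in\mathcal C_J$ let $\rho_x=J^{-1}\sum_i\delta_{x_i}$. By semidefiniteness, the set $\mathcal Z=\{\phi:K_{\rho_x}(\phi)=0\}$ is a linear space, and $K_{\rho_x}(\psi+\phi)=K_{\rho_x}(\psi)$ for $\phi\in\mathcal Z$. Suppose that $\phi(x_i)=t$ and $\nabla\phi(x_i)=0$ for all $i$. We claim that $\phi\in\mathcal Z$.

Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near each $x_i$. By (R2), $-\chi\in\mathcal Z$. The function $\phi_0=\phi-t\chi$ vanishes at each $x_i$ together with its gradient. So $|\phi_0|\le\omega$, where $\omega$ is $\prod_i|\theta-x_i|^2$ multiplied by a suitable nonnegative cutoff. Both $\omega$ and $\omega+\phi_0$ are nonnegative and vanish at the $x_i$. By (R2) they belong to $\mathcal Z$, which proves the claim.

Therefore $K_{\rho_x}(\psi)=Q_x(u,g)$, where $u_i=\psi(x_i)$, $g_i=\nabla\psi(x_i)$, and
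\[
Q_x(u,g)=\sum_{i,j}\bigl(a_{ij}(x)u_iu_j+2u_i\,v_{ij}(x)\cdot g_j+g_i^TM_{ij}(x)g_j\bigr).
\]
The coefficients are unique if we require $a_{ij}=a_{ji}$ and $M_{ij}=M_{ji}^T$. Adding a constant to $u$ does not change $Q_x$.

\smallskip\noindent\emph{Step 2: the coefficients are polynomials.}
Fix $x^0\in\mathcal C_J$. Choose cutoffs $\chi_i$ equal to $1$ near $x_i^0$ and to $0$ near the other points. For $x$ close to $x^0$, the function
\[
\sum_i\chi_i(\theta)\bigl(u_i+g_i\cdot(\theta-x_i)\bigr)
\]
has data $(u,g)$ at $x$. It is a combination of finitely many fixed test functions, with coefficients continuous in $x$. By (R1) and polarization, $Q_x$ is continuous in $x$.

Affine invariance reads $Q_{Tx+t}(u,g)=Q_x(u,T^Tg)$. So Lemma~\ref{l:tensor} applies to each of $a_{ij}$, $v_{ij}$ and $M_{ij}$. It yields a quadratic form $q_J$, independent of $x$, such that
\[
Q_x(u,g)=q_J\bigl(u,(g_i\cdot x_k)_{i,k}\bigr).
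\]

\smallskip\noindent\emph{Step 3: averaging.}
Let $\rho$ be nonatomic with compact support. Let $x$ be an independent sample of size $J$ from $\rho$, so that $x\in\mathcal C_J$ almost surely. Translating $x$ by $-m$ and $u$ by $-\E\psi$, we find $K_{\rho_x}(\psi)=q_J(u,Y)$ in the notation of Lemma~\ref{l:avg}. Hence $\E[K_{\rho_x}(\psi)]=K^{p_J}_\rho(\psi)$, where $p_J$ does not depend on $(\rho,\psi)$.

The probability measures on the support of $\rho$ form a compact subset of $\PB$. By (R1) and bounded convergence, $K^{p_J}_\rho(\psi)\to K_\rho(\psi)$ as $J\to\infty$. A finite-dimensional space of functions is closed under pointwise limits. So there is $p$ with $K=K^p$ at all such $\rho$, and by density on all of $\PB$.

\smallskip\noindent\emph{Step 4: positivity.}
It remains to show that $K^p\ge0$ if and only if \eqref{e:cone} holds. Suppose that $K^p\ge0$. On a finitely supported measure, values and gradients of $\psi$ can be prescribed freely.

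Fix $\zeta\in\R^3$. Let $\theta=\xi e_1$, where $\xi=\pm\epsilon^{-1/2}$ with probability $\epsilon/2$ each and $\xi=0$ otherwise. Prescribe $\psi=\zeta_1\xi$. Prescribe $\nabla\psi=\zeta_2e_1$ where $\xi\neq0$, and $\nabla\psi=\zeta_3e_1$ where $\xi=0$. Then
\[
s=0,\qquad F=(\zeta+O(\epsilon))\,\xi,\qquad\E h_\pm^2\le\E[G^TCG]=O(\epsilon).
\]
Letting $\epsilon\to0$ gives $\zeta^TA\zeta\ge0$.

Next let $\rho$ be uniform on $\{\pm1\}^d$. Prescribe $\psi=0$ and $\nabla\psi=S\theta$, with $S$ diagonal or antisymmetric. Then $F=0$, $s=\tr S$ and $\E h_\pm^2=\frac12(\|S\|_F^2\pm\tr S^2)$. Antisymmetric $S$ gives $c_-\ge0$, traceless diagonal $S$ gives $c_+\ge0$, and $S=I$ gives $c_+d+c_0d^2\ge0$.

For the converse, let $\rho\in\PP$. Then $s=\E[h_+(\theta,\theta')\,\tb^TC^{-1}\tb']$ and $\E(\tb^TC^{-1}\tb')^2=d$. So $s^2\le d\,\E h_+^2$, and \eqref{e:cone} implies $K^p\ge0$.

Finally, if $K^p=0$, then $p$ and $-p$ both satisfy \eqref{e:cone}, which forces $p=0$. The linear map $p\mapsto K^p$ is therefore injective.\qed

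\subsection{Proof of Corollary~\ref{c:types}}
Let $\rho\in\PP$, $\chi\in C_c^\infty$ and $\psi_\epsilon(\theta)=\chi((\theta-z)/\epsilon)$. Then $\gamma$, $B$ and $s$ are $O(\epsilon^{d-1})$, and \eqref{e:Kp}--\eqref{e:bc} give
\[
K^p_\rho(\psi_\epsilon)=\epsilon^{d-2}\rho(z)\int\nabla\chi^TP^p(z,\rho)\nabla\chi+o(\epsilon^{d-2}).
\]
In case (1) the same expansion holds with $P$ in place of $P^p$. The matrices $\int\nabla\chi\nabla\chi^T$ span the symmetric matrices, so $P=P^p$.

In case (2) we have $K_\rho(\psi_\epsilon)=O(\epsilon^{2d-2})$, so $P^p=0$. By \eqref{e:cone}, both $c_\pm$ and the second row of $A$ vanish. Now $K^p_\rho(\psi_\epsilon)=A_{11}\epsilon^d\rho(z)\int\chi^2+o(\epsilon^d)$. Since $d<2d-2$, we get $A_{11}=0$, and hence $A_{13}=0$.\qed

\subsection{Proof of Proposition~\ref{p:low}}
Put $\Delta=B^2$ if $d=1$ and $\Delta=\det B$ if $d=2$. This is a quadratic form in $\psi$. It is affine invariant, because an affine map changes $B$ by a similarity. It is continuous on $\PB$, and it vanishes when $C$ is singular. Working in coordinates with $C=I$ shows that $|\Delta|\le K^{\rm KW}$.

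For any continuous $\omega:\R\to[-1,1]$, define
\[
K=K^{\rm KW}+\omega\bigl(\E(\tb^TC^{-1}\tb)^2\bigr)\,\Delta,
\]
with the second term set to zero when $C$ is singular. The properties just listed show that $K$ is a regular affine invariant Onsager form. The argument of $\omega$ ranges over an interval, so these forms span an infinite-dimensional space.\qed

\section{Proofs for the Gradient Flows}\label{a:flow}

\subsection{Proof of Proposition~\ref{p:free}}
For $\psi=\log\rho$, integration by parts gives $\gamma=0$, $B=-I$, $F_3=0$ and $\rho F_2=\nabla\cdot(\rho\tb)$. With $U=AF[\phi]$, we obtain
\begin{equation}\label{e:ent}
K^p_\rho(\log\rho,\phi)=\E[U_1\log\rho]-\E[\tb\cdot\nabla U_2]-b\,\E\tr(C\nabla\nabla\phi)-(c+dc_0)\,s[\phi].
\end{equation}
All terms but the first are continuous on $\PB$. If $A_{11}=0$, then the first row of $A$ vanishes, so $U_1=0$. In that case \eqref{e:ent} becomes
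\[
-K^p_\rho(\log\rho,\phi)=\E\tr(P^p\nabla\nabla\phi)+(A_{22}+c+dc_0)\,\E[\tb\cdot\nabla\phi].
\]
Together with $K^p_\rho(\Phi,\phi)=\E[v_\Phi\cdot\nabla\phi]$, this gives \eqref{e:sde}.

Suppose that $A_{11}>0$. Let $\rho_\epsilon=\frac12\mathcal N(0,\epsilon^2I)+\frac12\mathcal N(e_1,\epsilon^4I)$, which converges in $\PB$ as $\epsilon\to0$. Let $\phi=1$ near $0$ and $\phi=0$ near $e_1$. The functions
\[
U_1-A_{11}(\phi-\tfrac12)\qquad\text{and}\qquad\frac{\log\rho_\epsilon}{\log(1/\epsilon)}-d(2-\phi)
\]
have $L^2(\rho_\epsilon)$ norms tending to zero. So the first term of \eqref{e:ent} is asymptotic to $-\frac d4A_{11}\log(1/\epsilon)$, and there is no continuous extension.\qed

\subsection{Proof of Theorem~\ref{t:three}}
Let $\phi=\phi_1\phi_2$ and $\psi$ be as in the definition of respecting independence. The matrix $C$ is block diagonal, and only the upper left block of $B[\psi]$ is nonzero. Since $\E\phi_2=0$, the terms \eqref{e:bc} contribute nothing to $K^p(\psi,\phi)$. Moreover,
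\[
s[\phi]=s[\phi_2]\,\E\phi_1,\qquad\E\bigl[F[\phi]\,\big|\,\theta^{(1)}\bigr]=s[\phi_2]\,(0,\ \phi_1-\E\phi_1,\ 0)^T .
\]
Therefore
\[
K^p_\rho(\psi,\phi)=s[\phi_2]\;\E\bigl[\phi_1\bigl((AF[\psi])_2+c_0s[\psi]\bigr)\bigr].
\]
This vanishes identically if $c_0$ and the second row of $A$ vanish.

Conversely, suppose that it vanishes identically. Take $\rho$ standard Gaussian, and let $t$ be the first coordinate of $\theta^{(1)}$. The choice $\psi=t^2$ gives $c_0=0$ and $A_{21}+2A_{22}=0$. The choice $\psi=t^3$ gives $A_{23}=0$ and $A_{21}+3A_{22}=0$. So $c_0$ and the second row of $A$ vanish.

By Proposition~\ref{p:free}, being density-free removes the first row of $A$ as well. There remain $a=A_{33}$ and $c_\pm=b\pm c$. Equation \eqref{e:three} is then \eqref{e:sde}.\qed

\subsection{Proof of Proposition~\ref{p:rigid}}
Assume that $K^p$ is not a multiple of $K^{\rm FR}$. We first show that
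\begin{equation}\label{e:par}
\nabla\varphi(x)(x-y)\ \text{ is parallel to }\ \varphi(x)-\varphi(y)\qquad\text{for all }x\ne y,
\end{equation}
where $\nabla\varphi$ is the Jacobian matrix. Let $\rho=\frac12(\delta_x+\delta_y)$.

Suppose first that $b+A_{22}>0$. Consider $(1-\epsilon)\rho+\epsilon\delta_z$, and a function whose values and gradients vanish on the support, except that $\nabla\psi(z)=\xi$. The form equals $\epsilon\,\xi^TP^p(z,\rho)\xi+O(\epsilon^2)$. Invariance gives
\[
\nabla\varphi(z)P^p(z,\rho)\nabla\varphi(z)^T=P^p(\varphi(z),\varphi\#\rho).
\]
Let $z\to x$. Since $P^p(x,\rho)=\frac14(b+A_{22})(x-y)(x-y)^T$, we obtain \eqref{e:par}.

Suppose next that $b=A_{22}=0$. By \eqref{e:cone} and our assumption, $c_0+A_{33}>0$. Take a function whose values and gradients vanish at $x$ and $y$, except that $\nabla\psi(x)=\xi$. Then $K^p_\rho(\psi)=\frac1{16}(c_0+A_{33})(\xi\cdot(x-y))^2$, and invariance again gives \eqref{e:par}.

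By \eqref{e:par}, for $v\ne0$ the curve $t\mapsto\varphi(y+tv)-\varphi(y)$, $t>0$, is parallel to its derivative. So it stays on a ray, and $\varphi$ maps collinear triples to collinear triples. A bijection of $\R^d$, $d\ge2$, with this property is affine \cite[Section 2.6]{Berger}. This is a contradiction.\qed

\subsection{Proof of Proposition~\ref{p:rate}}
The infimum is at least $\lambda$ if and only if $K^p-\lambda K^{\rm FR}\ge0$ on $\PP$. By Step 4 of the proof of Theorem~\ref{t:main}, this is equivalent to $A\succeq\lambda e_1e_1^T$.\qed

\section{Proofs for Particle Approximation in High Dimension}\label{a:high}
We write $J=J_n$. The letter $\kappa$ denotes positive constants independent of $n$.

\subsection{Proof of Theorem~\ref{t:eleven}}
If $K$ has the form \eqref{e:eleven}, evaluate the same formula in $\R^{d+n}$ at the empirical measure. This is a particle metric. On functions of $\theta$ alone it does not involve the $z_i$, and it converges by the law of large numbers.

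Conversely, let $K$ be computable with $J^2/n\to0$.

\smallskip\noindent\emph{Step 1: normal form.}
Let the columns of $H\in\R^{J\times(J-1)}$ be an orthonormal basis of the vectors with zero sum. Put $R=xH$ and $\Gamma=R^TR$, and assume that $\Gamma$ is invertible. A rigid motion takes $x$ to the configuration $\Gamma^{1/2}H^T$ in $\R^{J-1}\times\{0\}$. This configuration is fixed by the orthogonal group of the remaining coordinates. Invariance under that group gives
\[
Q_x(u,g)=q_\Gamma\bigl(u,(g_i\cdot x_k)_{i,k}\bigr)+\sum_{i,j}\omega_{ij}(\Gamma)\,g_i^T\Pi g_j,\qquad\Pi=I-R\Gamma^{-1}R^T .
\]
Here $q_\Gamma$ and $\omega(\Gamma)$ are positive semidefinite and Borel in $\Gamma$. The first term is unchanged by translating $x$ or $u$, since the component of $g_i$ along the range of $R$ has coordinates $\Gamma^{-1/2}H^Tx^Tg_i$.

Write $\Theta=(\theta_1,\dots,\theta_J)$. For our sample, $\Gamma=S+\sW$, where $S=H^T\Theta^T\Theta H$ and $\E\tr S=(J-1)\tr C$. The matrix $\sW$ is standard Wishart of size $J-1$ with $n$ degrees of freedom, and is independent of $\Theta$.

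The upper left $d\times d$ block of $I-\Pi$ is positive semidefinite, with trace at most $\delta=\tr(S\sW^{-1})$. Since $\E\sW^{-1}=I/(n-J)$, we have $\E\delta\to0$. In the notation of Lemma~\ref{l:avg}, define
\[
\tilde Q(\Gamma,\Theta)=q_\Gamma(u,Y)+\sum_{i,j}\omega_{ij}(\Gamma)\,\nabla\psi(\theta_i)\cdot\nabla\psi(\theta_j).
\]
Then $(1-\delta)\tilde Q\le Q\le\tilde Q$. So $\tilde Q(\Gamma,\Theta)\to K_\rho(\psi)$ in probability.

\smallskip\noindent\emph{Step 2: the coefficients cannot see the data.}
The density $w$ of $\sW$ is proportional to $(\det\sW)^{(n-J)/2}e^{-\tr\sW/2}$ on positive definite matrices. Extended by zero, it is $C^1$ for large $n$. For a unit vector $v$, its derivative in the direction $vv^T$ is
\[
\tfrac12\bigl((n-J)\,v^T\sW^{-1}v-1\bigr)\,w .
\]
The variable $1/(v^T\sW^{-1}v)$ has law $\chi^2_{n-J+2}$ \cite[Theorem 3.2.12]{Muirhead}. So the bracket has mean zero and variance $2/(n-J-2)$. Diagonalizing $S$, we obtain
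\[
\|w(\cdot-S)-w\|_{L^1}\le\frac{\tr S}{\sqrt{2(n-J-2)}} .
\]
The expectation of the right side tends to zero. Hence the total variation distance between the laws of $(\Gamma,\Theta)$ and $(\sW,\Theta)$ tends to zero. It follows that $\tilde Q(\sW,\Theta)\to K_\rho(\psi)$ in probability.

Fix finitely many pairs $(\rho,\psi)$. The law of $\sW$ is the same for all of them. By Fubini's theorem, applied to the sum over the pairs of $\min(1,|\tilde Q-K_\rho(\psi)|)$, there are deterministic matrices $\sW_n$ such that
\[
Z_n:=\tilde Q(\sW_n,\Theta)\to K_\rho(\psi)\qquad\text{in probability, for each pair.}
\]

\smallskip\noindent\emph{Step 3: convergence of the means.}
Let $y(\theta)$ be the vector formed by an $L^2(\rho)$-orthonormal basis for the span of the centered versions of $\psi$, $\nabla\psi\cdot\tb$, and the coordinates of $\nabla\psi$ and $\theta$. Its length and fourth moment do not depend on $n$. By \eqref{e:hoef}, $Z_n$ is a sum of squares of variables of the form
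\[
\ell=\ell_0+\sum_k\Bigl(\alpha_k+\sum_{i<k}M_{ki}\,y(\theta_i)\Bigr)\cdot y(\theta_k),
\]
with deterministic coefficients. For martingale differences $\Delta_k$, the inequalities of Burkholder \cite{Burkholder} and Minkowski give $\|\sum_k\Delta_k\|_4^2\le\kappa\sum_k\|\Delta_k\|_4^2$. Apply this to the sum over $k$, and then coordinatewise to the sum over $i$. We get
\[
\|\ell\|_4^2\le\kappa\Bigl(\ell_0^2+\sum_k|\alpha_k|^2+\sum_{i<k}\|M_{ki}\|_F^2\Bigr)=\kappa\|\ell\|_2^2 .
\]
Therefore $\|Z_n\|_2\le\kappa\,\E Z_n$. By the Paley--Zygmund inequality, $\mathbb P(Z_n\ge\frac12\E Z_n)\ge1/(4\kappa^2)$. Since $Z_n$ is tight, $\E Z_n$ is bounded. So $Z_n$ is bounded in $L^2$, and $\E Z_n\to K_\rho(\psi)$.

\smallskip\noindent\emph{Step 4: identification.}
By Lemma~\ref{l:avg}, $\E Z_n$ has the form \eqref{e:eleven}, with $w_1=\tr\omega$ and $w_2=\sum_{i,j}\omega_{ij}$. Its parameters are the same for all the chosen pairs.

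The eleven forms in \eqref{e:eleven} are linearly independent. Indeed, dilating $\rho$ and $\psi$ by $\lambda$ leaves $K^p$ unchanged and multiplies the last two forms by $\lambda^{-2}$. Those two are not proportional, and $p\mapsto K^p$ is injective.

We may thus include among the pairs eleven fixed ones whose values determine the parameters. The parameters then converge to a point of the closed cone in \eqref{e:eleven}, and this point does not depend on the other pairs. Since the other pairs were arbitrary, (1) follows.

\smallskip\noindent\emph{Step 5: sharpness.}
We use a debiased Gram matrix, in the spirit of \cite{KV}. Let $Q=\ell^2$, where
\[
\ell=J^{-2}\sum_{i,k}\bigl(H(\Gamma-nI)H^T\bigr)_{ik}\;g_i\cdot x_k .
\]
This is a particle metric. Split $\Gamma-nI=S+(\sW-nI)$. By the law of large numbers, the contribution of $S$ converges to $\E[\nabla\psi^TC\tb]$. Given $\Theta$, the other contribution has mean zero and variance at most $2nJ^{-4}\|Y\|_F^2$. This bound has expectation $O(n/J^2)$, which tends to zero. The limiting form is multiplied by $\lambda^4$ under dilation, so it is not of type \eqref{e:eleven}.\qed

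\subsection{Proof of Theorem~\ref{t:langevin}}
The models in (1) are exact, because $\E[\nabla\Phi]=0$ when $\rho\propto e^{-\Phi}$. They are attained by replacing $\E[\nabla\Phi]$ with the sample mean of the gradients.

For (2), let $\hat C$ be the unbiased sample covariance of $x_2,\dots,x_J$. Put $g_1=\nabla V(x_1)$, $\hat f=-\hat Cg_1$ and $\hat D=\hat C$. Given $x_1$, each coordinate of $\hat Cg_1$ is a sample covariance with the correct mean and with variance at most $\kappa|g_1|^2/J$. So the left side of \eqref{e:attain} is $O(n/J+J^{-1/2})$.

It remains to prove necessity in (1).

\smallskip\noindent\emph{Step 1: normal form.}
Write $g_i=\nabla V(x_i)$, and let $\Pi$ be the projection onto the orthogonal complement of the span of all $x_i-x_1$ and $g_i$. Every orthogonal map that fixes this span pointwise, followed by a suitable translation, fixes the data. Hence $\hat f$ lies in the span, and $\hat D$ is the sum of $\beta\Pi$, for some $\beta\ge0$, and a positive semidefinite matrix supported on the span.

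For a block $(\rho,\Phi)$, put
\[
L(\theta)=\bigl[\tb,\ \nabla\Phi(\theta),\ \E\nabla\Phi\bigr]\in\R^{d\times3},\qquad
L'(\theta)=\bigl[\tb,\ \nabla\Phi(\theta)-\E\nabla\Phi\bigr]\in\R^{d\times2}.
\]
Let $R^\nu=[L(x_1^\nu),L'(x_2^\nu),\dots,L'(x_J^\nu)]\in\R^{d\times(2J+1)}$, formed with the $\nu$th block. The matrix obtained by stacking the $R^\nu$ has a range containing the span above. Consequently
\begin{equation}\label{e:nf}
\hat f^\nu=R^\nu\alpha,\qquad\hat D^{\nu\nu}=R^\nu\mathsf Q(R^\nu)^T+\beta\,\Pi^{\nu\nu},
\end{equation}
where $\alpha$, $\mathsf Q\succeq0$ and $\beta$ depend on the data but \emph{not on $\nu$}. Also
\begin{equation}\label{e:Pi}
\frac1n\sum_\nu\tr(I-\Pi^{\nu\nu})\le\frac{2J}n\to0 .
\end{equation}

\smallskip\noindent\emph{Step 2: uniform concentration.}
Fix a finite set of blocks, and a finite set of bounded measurable functions $\chi$ on $\R^d$ that includes the constant $1$. Include a fixed reference block with $\rho=\mathcal N(0,I)$, $\nabla\Phi$ not affine, and $\E\nabla\Phi\ne0$. For this block, $\E[L^TL]$ and $\E[L'^TL']$ are positive definite. Since $L'$ is centered, $\E[(R^\nu)^TR^\nu]$ is block diagonal, with smallest eigenvalue bounded below independently of $J$.

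Consider product problems in which the blocks of the set occur equally often, up to rounding. Write $\langle\cdot\rangle$ for the average over those $\nu$ at which one given block occurs. Let $r^\nu$ and $\tilde r^\nu$ be two fixed rows of $R^\nu$, viewed as column vectors.

Lipschitz functions of a strongly log-concave vector are sub-Gaussian. For a unit vector $v$, the variable $r^\nu\cdot v$ is a sum of independent terms, all but the first centered. So its sub-Gaussian norm is at most $\kappa$. We apply Bernstein's inequality and take a union bound over $\frac14$-nets, each of size at most $9^{2J+1}$ \cite[Sections 2.8 and 4.4]{Vershynin}. Since $J=o(n)$, this gives, in probability,
\begin{equation}\label{e:conc}
\bigl|\langle\chi r\rangle-\E[\chi r]\bigr|\to0,\qquad
\bigl\|\langle\chi\,r\tilde r^T\rangle-\E[\chi\,r\tilde r^T]\bigr\|_{\rm op}\to0,
\end{equation}
where $\chi$ is evaluated at $x_1^\nu$. The averages of $\chi f$, $\chi D$ and $|f|^2$ also converge to their means, and the average inside \eqref{e:attain} tends to zero in probability. Choose one realization for each $n$ along which all these limits hold.

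\smallskip\noindent\emph{Step 3: identification.}
Average $|\hat f^\nu|^2$ and $\tr\hat D^{\nu\nu}$ over the reference block. By \eqref{e:nf}--\eqref{e:conc}, the quantities $|\alpha|$, $\tr\mathsf Q$ and $\beta$ are eventually bounded by a constant that depends only on the model and the reference block.

Let $a\in\R^3$ consist of the first three entries of $\alpha$. Let $S$ be the leading $3\times3$ block of $\mathsf Q$, and $S'$ the sum of its remaining $2\times2$ diagonal blocks. Pass to a subsequence along which $(a,\beta,S,S')$ converges.

Now average $\chi\hat f^\nu$ and $\chi\hat D^{\nu\nu}$ over any block of the set. We use \eqref{e:Pi}, \eqref{e:conc}, and the bound $|\tr(\mathsf QM)|\le\tr\mathsf Q\,\|M\|_{\rm op}$. The cross terms have mean zero, because the $L'(x_i^\nu)$ are independent and centered. In the limit, the identities
\begin{equation}\label{e:lin}
f=La,\qquad D=\beta I+LSL^T+\E[L'S'L'^T],\qquad S,S'\succeq0,
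\end{equation}
hold after integration against each chosen $\chi\rho$.

These are closed conditions on parameters in a fixed compact set, and any finite number of them can be met. So one choice of parameters satisfies \eqref{e:lin} almost everywhere, for every block.

\smallskip\noindent\emph{Step 4: exactness.}
The coefficients \eqref{e:lin} grow polynomially, so by a cutoff argument exactness extends to polynomials $\phi$. Take $\rho=\mathcal N(0,\sigma^2I)\propto e^{-\Phi}$ and $\phi=|\theta|^2/2$. For every $\sigma>0$ we obtain
\[
(a_1+S_{11}+S'_{11})\,\sigma^2+(a_2+\beta+2S_{12}+2S'_{12})+(S_{22}+S'_{22})\,\sigma^{-2}=0 .
\]
By semidefiniteness, the second rows of $S$ and $S'$ vanish. Hence $a_2=-\beta$ and $a_1=-S_{11}-S'_{11}$.

The terms with coefficient $\beta$ form the Langevin generator, which is exact by itself. Now take any $\rho\propto e^{-\Phi}$ with $\Phi\in\mathcal V$. Let $t$ be the first coordinate of $\tb$, and take $\phi=t^4$. The remaining terms give
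\[
(8S_{11}-4S'_{11})\,\E t^4+12S'_{11}\,(\E t^2)^2=0 .
\]
The ratio $\E t^4/(\E t^2)^2$ is not constant over $\mathcal V$. So $S'_{11}=S_{11}=a_1=0$, and the first rows of $S$ and $S'$ vanish too. This proves (1), with $\beta'=a_3$ and $\beta''=S_{33}$.\qed

\end{document}
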